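# Limits of Spreading Code Design for Multiuser Detection with Channel Estimation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Poor used the replica method to predict the bit error rate (BER) of optimal multiuser detection with random spreading and imperfect channel estimates. We study how far this BER can be lowered by designing the spreading codes, for equal-energy users on real Gaussian multipath channels unknown to the transmitters. Let $\delta$ be the normalized estimation error. If the predicted signal-to-interference-plus-noise ratio (SINR) exceeds an absolute constant times $\log(2/\delta)$, the prediction is a lower bound for all codes at every finite system size, with no error term. At any SINR, codes whose received energies concentrate cannot beat, in the large system limit, the convex envelope of the prediction in the inverse load. The envelope is attained if the replica equation has one solution at every load and the delay spread grows, but more slowly than the spreading gain. Within this class, random binary codes are asymptotically optimal at all loads up to $1/2$, but not at all loads.

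## I. Introduction

Multiple access interference (MAI) in a DS-CDMA system can be reduced at the receiver by multiuser detection (MUD) [1], or at the transmitters by the choice of spreading codes. Without fading, codes meeting the Welch bound maximize the sum capacity [2]. With multipath, codes can be adapted to the channels through feedback [3]. If there is no feedback, zero-correlation-zone codes remove the MAI, but only at loads of the order of the inverse delay spread [4]. Such correlation bounds do not say what BER an optimal detector can reach at higher loads.

Explicit performance formulas are known mainly for random codes. Random matrix theory covers linear MUD [5], linear MUD with channel estimation errors [6], and linear processing with user-dependent covariances [7]. Optimal MUD was analyzed with the replica method in [8]. That analysis has since been made rigorous for independent entries [9]–[11] and for certain products of random matrices [12]. Recent replica predictions for user-dependent matrices appear in [13]. These works evaluate a given ensemble and do not optimize the BER over codes.

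Li and Poor [14] extended the replica calculation to multipath channels with estimation errors. They treated the chips of the received codes as independent, and obtained a scalar equation for the detector that compensates for the errors. That detector is optimal in their model, so the remaining freedom lies in the codes.

In this paper, we prove lower bounds on the BER that allow arbitrary cross-correlations, and we give conditions under which they are attained. We know of no earlier tight bounds of this kind for optimal MUD. Neither the replica method nor the independence approximation is used.

Section II gives the model and Section III states the results. Finite systems are treated in Section IV and large systems in Section V. Section VI compares optimal and random codes, and Section VII concludes.

## II. Signal Model

### A. Received Signal

There are $K$ synchronous users with independent equiprobable symbols $b_k=\pm1$. As in [14], detection uses one window free of intersymbol interference. We denote its length by $N$. The received vector is
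$$r=\sum_{k=1}^K b_kS_kg_k+n_0,\qquad n_0\sim\mathcal N(0,\sigma_n^2I_N),\quad \sigma_n>0 .$$
The channel vectors $g_k\sim\mathcal N(0,I_P/P)$ are independent, and $S_k$ is the $N\times P$ matrix with entries $s_k(l-p)$.

The codes $s_k$ are arbitrary real sequences. They may be designed jointly, but without knowledge of the channels. We require only unit average received energy:
$$R_k\triangleq S_kS_k^T/P,\qquad \operatorname{tr}R_k=1 .$$
Put $R=\sum_kR_k$ and $\varepsilon=K^{-1}\sum_k\|R_k\|$, where $\|\cdot\|$ is the operator norm.

The received energy of user $k$ has variance $2\operatorname{tr}R_k^2$, which lies between $2\|R_k\|^2$ and $2\|R_k\|$. Thus $\varepsilon\to0$ means that the received energies concentrate, on average over the users, as they do in [14].

### B. Channel Estimates

For maximum likelihood (ML) estimation, $\hat g_k$ equals $g_k$ plus an independent $\mathcal N(0,\Delta_h^2I/P)$ vector. For minimum mean square error (MMSE) estimation, $g_k$ equals $\hat g_k$ plus such a vector. In both cases $\operatorname{Cov}(g_k|\hat g_k)=\delta I/P$, with $\delta=\Delta_h^2/(1+\Delta_h^2)$ and $\delta=\Delta_h^2$, respectively. We assume $0<\delta<1$ and define
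$$\kappa=\frac{\delta}{1-\delta},\qquad \sigma^2=\frac{\sigma_n^2}{1-\delta},\qquad C=\sigma^2I+\kappa R .$$

The vectors $b_k(g_k-E[g_k|\hat g_k])$ are Gaussian and independent of the symbols and the estimates. Multiplying $r$ by $((1-\delta)C)^{-1/2}$ therefore gives the exactly equivalent model
$$y=Ab+w,\qquad w\sim\mathcal N(0,I).\tag{1}$$
The receiver knows $A$, whose columns $a_k\sim\mathcal N(0,V_k)$ are independent, with $V_k=C^{-1/2}R_kC^{-1/2}$. We have
$$W\triangleq\sum_kV_k\preceq I/\kappa,\qquad \operatorname{tr}V_k\le\sigma^{-2},\qquad \sum_k\|V_k\|\le\varepsilon K/\sigma^2.\tag{2}$$
Let $P_{e,k}$ be the minimum error probability for $b_k$ over all detectors, and let $P_e=K^{-1}\sum_kP_{e,k}$.

## III. Replica Prediction and Main Results

### A. The Prediction

The BER and the MMSE of a binary symbol in Gaussian noise at signal-to-noise ratio $t$ are
$$f(t)=Q(\sqrt t),\qquad m(t)=1-E\tanh(t+\sqrt t\,Z),\quad Z\sim\mathcal N(0,1).$$
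At load $\beta$, equations (34) and (39) of [14] both predict the BER $Q(\sqrt\gamma)$, where
$$\frac1\gamma=\sigma^2+\beta\big(\kappa+m(\gamma)\big).\tag{3}$$
Equivalently, $n(\gamma)=1/\beta$, where
$$n(t)=\frac{t(\kappa+m(t))}{1-\sigma^2t},\qquad 0<t<\sigma^{-2}.$$
This function plays the role of the effective bandwidth of [5]. The convex envelope of the prediction, as a function of $1/\beta$, is
$$P^*(\beta)=\inf\Big\{\sum_i\pi_if(t_i):\ \sum_i\pi_in(t_i)\le1/\beta\Big\}.\tag{4}$$
The infimum is over finitely many points $t_i$ with probability weights $\pi_i$.

### B. Results

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $K,N,P$ be arbitrary, and let $\gamma$ solve (3) with $\beta=K/N$. If $\gamma\ge C_0\log(2/\delta)$, then every set of codes has
$$P_e\ge Q(\sqrt\gamma).$$

**Theorem 2.** Fix $\sigma,\kappa>0$, and let $K,N\to\infty$ with $K/N\to\beta\in(0,\infty)$.

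(a) If $\varepsilon\to0$, then $\liminf P_e\ge P^*(\beta)$.

(b) Suppose that (3) has a unique solution $\gamma$. If $\varepsilon\to0$ and $\|R-\beta I\|_F^2=o(K)$, then $P_e\to Q(\sqrt\gamma)$. When $P\to\infty$, independent equiprobable chips $\pm N^{-1/2}$ satisfy both conditions in probability.

(c) If $n$ is strictly increasing, $P\to\infty$ and $P/N\to0$, then there are codes with $\varepsilon\to0$ and $P_e\to P^*(\beta)$.

**Corollary 1.** For $\beta\le1$, the solution $\gamma$ of (3) is unique. Moreover:

(i) Let $\beta\le1$ be rational and $(\sigma^2+\kappa)\log(2/\delta)\le1/(5C_0)$. Then the infimum of $P_e$ over all system sizes with $K/N=\beta$, all $P$ and all codes equals $Q(\sqrt\gamma)$.

(ii) If $\beta\le1/2$, then $P^*(\beta)=Q(\sqrt\gamma)$ for all $\sigma,\kappa>0$.

(iii) If $\sigma^2\ge3-2\sqrt2\approx0.172$, then $n$ is strictly increasing.

(iv) For some $\sigma,\kappa,\beta$, the function $n$ is strictly increasing and $P^*(\beta)<Q(\sqrt\gamma)$.

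Parts (ii) and (iii) both cover the configuration $\beta=0.5$, $\sigma_n^2=0.2$ studied in [14].

For comparison, revealing the interfering symbols and applying Jensen's inequality gives the bound obtained by deleting $m$ from (3). In the range of Theorem 1 this term is numerically small, but the bound is tight only when it is included.

### C. Scalar Identities

For real $\tau$, put
$$z=\frac{1+i\tau}2,\qquad \alpha=2|z|^2=\frac{1+\tau^2}2,\qquad \nu=\frac1{2\cosh(\pi\tau/2)}\le\frac1{4\alpha}\le\frac12 .$$
Here $\nu$ is a probability density in $\tau$. The Fourier representations of $e^{-|\ell|/2}$ and $\operatorname{sech}(\ell/2)$, at $\ell=\log(p/p')$, give for $p,p'>0$
$$\frac{\min(p,p')}2=\int p^z\,p'^{\,\bar z}\frac{d\tau}{4\pi\alpha},\qquad \frac{2pp'}{p+p'}=\int p^z\,p'^{\,\bar z}\,\nu\,d\tau.\tag{5}$$
Applying these to the densities of $\mathcal N(\pm\sqrt t,1)$ and integrating yields
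$$f(t)=\int e^{-\alpha t}\frac{d\tau}{4\pi\alpha},\qquad m(t)=\int e^{-\alpha t}\nu\,d\tau.\tag{6}$$
The first is Craig's formula [15]. Similar transforms of likelihood ratios are used in coding theory [16]. From (6),
$$\mu(t)\triangleq-f'(t)=\frac{e^{-t/2}}{\sqrt{8\pi t}},\qquad f\le2\mu,\qquad m\le2\pi\mu,\qquad |m'|\le\pi\mu.\tag{7}$$

## IV. Finite Systems

Compared with (3), a finite system gains because no user interferes with itself, and loses because its SINR fluctuates. We represent both effects exactly and show that the loss is the larger one.

### A. Spectral Representation of the BER

Fix $k$ and let $x=y-b_ka_k$. Let $p$ be the density of $x$ given the other columns of $A$. Write $\langle\cdot\rangle$ for the posterior average given $x$ and those columns. Define
$$v=-\nabla\log p(x)=\langle w\rangle,\quad u=E[w|y,A],\quad J_k=Evv^T,\quad J=Euu^T .$$
Then $J\preceq J_k\preceq I$. Since $\operatorname{Cov}(x)\preceq I/\delta$, the Cramér–Rao inequality gives $J_k\succeq\delta I$.

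The function $\psi_\tau=p^z$ has unit $L^2$ norm. Given the other columns, draw $\omega$ from the density $|\hat\psi_\tau|^2$, using the unitary Fourier transform. Put
$$\Xi_\tau=\omega/|z|,\qquad \Gamma_\tau=\Xi_\tau^TV_k\Xi_\tau .$$
The density $p$ is a finite Gaussian mixture. The derivatives of $\log p$ are expressed by posterior cumulants of $w$, which have all moments. This justifies the differentiations and integrations by parts below.

**Lemma 1.** For every $\tau$, $E\,\Xi_\tau\Xi_\tau^T=J_k$. Moreover,
$$P_{e,k}=\int Ee^{-\alpha\Gamma_\tau}\frac{d\tau}{4\pi\alpha},\tag{8}$$
$$I=J+\sum_kV_kM_k,\qquad M_k\triangleq\int E\big[\Xi_\tau\Xi_\tau^Te^{-\alpha\Gamma_\tau}\big]\nu\,d\tau.\tag{9}$$

*Proof.* The first claim follows from $\nabla\psi_\tau=-zv\psi_\tau$ and Parseval's identity.

Write $a=a_k$. Evaluate unprimed functions at $y-a$ and primed functions at $y+a$. Then
$$\rho(a)\triangleq\int\psi_\tau\overline{\psi_\tau'}\,dy=\int|\hat\psi_\tau|^2e^{-2i\omega^Ta}d\omega,$$
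so $E\rho=Ee^{-\alpha\Gamma_\tau}$. Since $P_{e,k}=\frac12E\int\min(p,p')dy$, (5) gives (8).

Let $\hat b=E[b|y,A]$. Differentiating $u=y-A\hat b$ and using $E\nabla u=J$ gives $I=J+\sum_kE[a_k\nabla\hat b_k^T]$. The density of $y$ is $(p+p')/2$, and
$$\frac{p+p'}2\,\nabla\hat b_k=\frac{pp'}{p+p'}(v'-v).$$
We have $\int\psi_\tau\overline{\psi'_\tau}\,v\,dy=\nabla\rho/(2z)$ and $\int\psi_\tau\overline{\psi'_\tau}\,v'dy=-\nabla\rho/(2\bar z)$. By (5) and Gaussian integration by parts,
$$E[a\nabla\hat b_k^T]=-\int\frac{E[a\nabla\rho^T]}{2\alpha}\nu\,d\tau=-V_k\int\frac{E\nabla^2\rho}{2\alpha}\nu\,d\tau=V_kM_k.\qquad\blacksquare$$

Let $\gamma_k=\operatorname{tr}V_kJ_k=E\Gamma_\tau$. Jensen's inequality in (8) already gives $P_{e,k}\ge Q(\sqrt{\gamma_k})$. This bound has the form of the limiting Metropolis acceptance rate of [17]. A related bound, linear in $\sqrt{\gamma_k}$, follows from the total variation estimate used in [18].

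### B. The Fluctuation Loss

For the rest of this section, $\gamma$ is as in Theorem 1, and $m,m',\mu$ are evaluated at $\gamma$. Put
$$\vartheta_\tau=e^{-\alpha\Gamma_\tau}-e^{-\alpha\gamma},\qquad D_\tau=\vartheta_\tau+\alpha e^{-\alpha\gamma}(\Gamma_\tau-\gamma)\ge0,\qquad G_k=\int ED_\tau\frac{d\tau}{4\pi\alpha}.$$
By (6) and (8),
$$P_{e,k}=f(\gamma)-\mu(\gamma_k-\gamma)+G_k.\tag{10}$$

We drop the subscript $\tau$ and write $h=\alpha(\Gamma-\gamma)$. The following inequalities hold pointwise:
$$D\ge e^{-\alpha\gamma}\frac{h^2}{2+|h|},\qquad \vartheta^2\le2D,\qquad \alpha\Gamma\vartheta^2\le3D,\tag{11}$$
$$\Gamma\vartheta\ge-\alpha\gamma e^{-\alpha\gamma}(\Gamma-\gamma)-2D/\alpha.\tag{12}$$

To verify them, note that $D=e^{-\alpha\gamma}(e^{-h}-1+h)$. For $h<0$ the bracket is at least $h^2/2$. For $h\ge0$, the inequality $(2+h)e^{-h}\ge2-h$ gives both the first bound and $h|\vartheta|\le2D$. Taylor's formula for $t\log t$ gives $\vartheta^2\le2e^{-\alpha\min(\Gamma,\gamma)}D$. Hence $\alpha\min(\Gamma,\gamma)\vartheta^2\le D$, and (11) follows. Inequality (12) is the tangent bound at $\gamma$ for the convex function $(\Gamma+2/\alpha)e^{-\alpha\Gamma}$.

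The gain from the absence of self-interference is $\Lambda_k=\operatorname{tr}V_k(J_k-J)\ge0$.

**Lemma 2.** If $C_0$ is large enough, then $\mu\Lambda_k\le G_k/8$ for every $k$.

*Proof.* Write $V=V_k$, $G=G_k$, $\theta=\operatorname{tr}V$ and $|v|_V^2=v^TVv$. The notation $X\lesssim Y$ means $X\le(c\gamma/\delta)^cY$ for an absolute constant $c$. Since $\gamma\ge C_0\log(2/\delta)$, it suffices to prove
$$\mu\Lambda_k\lesssim e^{-\gamma/64}G.\tag{13}$$
Because $\nu$ decays exponentially, $\int\alpha^jED\,\nu\,d\tau\lesssim G$ for each fixed $j$.

*Step 1: an exact expression.* Define the bounded function
$$\chi(x)=E_a\frac{2p(x+2a)}{p(x)+p(x+2a)}-m .$$
Since $J_k-J=E\operatorname{Cov}(v|y,A)$, we have $2\Lambda_k=E\int\frac{pp'}{p+p'}|v-v'|_V^2dy$. Expand the square, and evaluate the cross term by (5) and Parseval's identity:
$$2\Lambda_k=E\big[|v|_V^2(\chi+m)\big]-\operatorname{tr}VM_k.\tag{14}$$
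By (5), $E\chi=\int E\vartheta\,\nu\,d\tau$. Therefore
$$2\Lambda_k=E\big[(|v|_V^2-\gamma)\chi\big]+\int E[(\gamma-\Gamma)\vartheta]\,\nu\,d\tau.\tag{15}$$
By (12), $(\gamma-\Gamma)\vartheta\le(\gamma+2/\alpha)D$. Thus the last term is $\lesssim G$.

*Step 2: the case $\theta>e^{\gamma/8}$.* Here $\gamma_k\ge\delta\theta\ge2\gamma+4$. So (7) and (10) give $G\ge\mu\gamma_k/2\ge\mu\delta\theta/2$.

Given $a$, the matched filter errs with probability at most $1/(\delta|a|^2)$, by Chebyshev's inequality. Also,
$$\Pr(|a|^2\le\sqrt\theta)\le e\,Ee^{-|a|^2/\sqrt\theta}\le e(1+2\sqrt\theta)^{-1/2}.$$
Hence $P_{e,k}\lesssim\theta^{-1/4}$.

We have $0\le\chi+m\le2$, $E(\chi+m)\le4P_{e,k}$, $E|v|_V^4\le3\theta^2$ and $\operatorname{tr}VM_k\ge0$. Applying the Cauchy–Schwarz inequality in (14) gives $\Lambda_k\lesssim\theta^{7/8}$, and (13) follows. From now on, $\theta\le e^{\gamma/8}$.

*Step 3: a bound for test functions.* Put $\xi=\langle w^TVw\rangle-\theta$. Then
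$$E\xi^2\le2\operatorname{tr}V^2,\qquad |v|_V^2\le\theta+\xi,\qquad \operatorname{div}(Vv)=|v|_V^2-\xi .$$
The operator $\mathcal L=-|z|^{-2}\operatorname{div}(V\nabla)$ is multiplication by $\Gamma$ in the Fourier domain. Direct differentiation gives $\mathcal L\psi=(|v|_V^2-\xi/\bar z)\psi$. Thus, for real $F$,
$$E\big[(|v|_V^2-\gamma-2\xi)F\big]=2\operatorname{Re}\Big(\bar z\,E\int\big((\mathcal L-\gamma)\psi\big)\,\overline{F\psi}\,dx\Big).$$
Choose $\tau\in[0,\gamma^{-1/2}]$ with $ED_\tau\le4\pi\sqrt\gamma\,G$. By (11),
$$E\frac{(\Gamma-\gamma)^2}{1+\Gamma}\lesssim e^{\gamma/2}G .$$
The Cauchy–Schwarz inequality in the Fourier domain, with weight $1+\Gamma$, now gives
$$\big|E[(|v|_V^2-\gamma-2\xi)F]\big|\lesssim e^{\gamma/4}\sqrt G\,\|F\|_*,\tag{16}$$
where $\|F\|_*^2=E[(1+|v|_V^2)F^2+|\nabla F|_V^2]$.

*Step 4: fading forces a loss.* We test (16) with the generator of a dilation, as in the positive commutator method [19]. Let $F=x^TVv-\theta$, which has mean zero.

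The density of $e^{tV}x$ has derivative $Fp$ at $t=0$, and its averaged Fisher matrix is $e^{-tV}J_ke^{-tV}$. The first variation of $\int|\nabla p|_V^2/p$ is $|v|_V^2-2\xi$. Therefore
$$E\big[(|v|_V^2-\gamma-2\xi)F\big]=-2\operatorname{tr}V^2J_k\le-2\delta\operatorname{tr}V^2 .$$

Now $F=\langle q\rangle$, where $q=x^TVw-\theta$ is a centered quadratic form in the jointly Gaussian pair $(x,w)$. It satisfies $(Eq^4)^{1/2}\lesssim Eq^2\lesssim\operatorname{tr}V^2$. With posterior covariances,
$$\nabla F=V(x+v)-\operatorname{Cov}(w,q),\qquad |\operatorname{Cov}(w,q)|_V^2\le\langle w^TVw\rangle\langle q^2\rangle .$$
Hence $\|F\|_*^2\lesssim(1+\theta)\operatorname{tr}V^2$, and (16) yields
$$\operatorname{tr}V^2\lesssim(1+\theta)e^{\gamma/2}G.\tag{17}$$

*Step 5: testing with $\chi$.* Put $\phi_\tau(x)=E_a\psi_\tau(x+2a)-e^{-\alpha\gamma}\psi_\tau(x)$. Its Fourier transform is $\vartheta\hat\psi_\tau$. By (11),
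$$E\int\big(|\phi_\tau|^2+|\nabla\phi_\tau|_V^2\big)dx\le4ED_\tau.\tag{18}$$
By (5) and (6),
$$\chi=\int\frac{\phi_\tau}{\psi_\tau}\nu\,d\tau,\qquad \nabla\chi=\int\frac{\nabla\phi_\tau}{\psi_\tau}\nu\,d\tau+v\chi_1,\qquad \chi_1\triangleq\int z\frac{\phi_\tau}{\psi_\tau}\nu\,d\tau .$$
Let $\ell=\log(p(x)/p(x+2a))$. Differentiating $\int e^{-z\ell}\nu\,d\tau=1-\tanh(\ell/2)$ shows that $2\chi_1=E_a\operatorname{sech}^2(\ell/2)-m$. So $\chi_1$ is real and bounded.

Since $|\psi_\tau|^2=p$, Jensen's inequality and (18) give
$$E(\chi^2+\chi_1^2)\lesssim G,\qquad E|\nabla\chi-v\chi_1|_V^2\lesssim G .$$
Using $|v|_V^2\le\theta+\xi$, the boundedness of $\chi$ and $\chi_1$, and (17), we obtain
$$\|\chi\|_*^2\lesssim(1+\theta)G+\sqrt{G\,E\xi^2}\lesssim(1+\theta)e^{\gamma/4}G .$$
Similarly, $|E\xi\chi|\lesssim(1+\theta)^{1/2}e^{\gamma/4}G$. Applying (16) with $F=\chi$ in (15) gives
$$\Lambda_k\lesssim(1+\theta)^{1/2}e^{3\gamma/8}G\lesssim e^{7\gamma/16}G .$$
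Since $\mu\le e^{-\gamma/2}$, (13) follows. $\blacksquare$

### C. Proof of Theorem 1

Let $\Omega=W(I+mW)^{-1}$ and $Y=\Omega-\beta\gamma I$. Put $\kappa'=\kappa+m$. If $r_i$ are the eigenvalues of $R$, then those of $W$ and $Y$ are
$$\frac{r_i}{\sigma^2+\kappa r_i}\qquad\text{and}\qquad\frac{\sigma^2\gamma(r_i-\beta)}{\sigma^2+\kappa'r_i}.$$
Use (3), $\sum_i(r_i-\beta)=0$ and $(\sigma^2+\kappa r_i)^2\ge4\sigma^2\kappa r_i$. This gives
$$K\gamma-\operatorname{tr}\Omega=\sum_i\frac{\sigma^2\kappa'\gamma^2(r_i-\beta)^2}{\sigma^2+\kappa'r_i}\ge4\kappa^2\operatorname{tr}Y^2W.\tag{19}$$

Let $Z_k=M_k-mJ_k=\int E[\Xi\Xi^T\vartheta]\nu\,d\tau$. Multiply (9) by $\Omega$ and take the trace:
$$\sum_k(\gamma_k-\Lambda_k)=\operatorname{tr}\Omega-\sum_k\operatorname{tr}\Big[(\beta\gamma I+Y)V_k\big(Z_k+m(J_k-J)\big)\Big].\tag{20}$$
For the part containing $\beta\gamma I$, we use $\Lambda_k\ge0$ and the following consequence of (12):
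$$\operatorname{tr}V_kZ_k\ge-\gamma|m'|(\gamma_k-\gamma)-4\pi G_k .$$
For the part containing $Y$, the Cauchy–Schwarz inequality, (11) and $0\preceq J\preceq J_k\preceq I$ give
$$\big|\operatorname{tr}YV_k(Z_k+m(J_k-J))\big|\le\sqrt{\operatorname{tr}Y^2V_k}\,\big(\sqrt{6\pi G_k}+m\sqrt{\Lambda_k}\big)\le4\kappa^2\operatorname{tr}Y^2V_k+\frac{6\pi G_k+m^2\Lambda_k}{8\kappa^2}.$$
On substitution in (20), the terms in $Y^2$ are absorbed by (19). Hence
$$(1-\beta\gamma^2|m'|)\sum_k(\gamma_k-\gamma)\le\Big(4\pi\beta\gamma+\frac3{\kappa^2}\Big)\sum_kG_k+\Big(1+\frac{m^2}{\kappa^2}\Big)\sum_k\Lambda_k .$$

By (3), $\beta\gamma\le1/\kappa\le1/\delta$. For large $C_0$, (7) shows that the coefficient on the left is at least $1/2$, and that those on the right are at most $1/(4\mu)$ and $2$. Lemma 2 then gives $\mu\sum_k(\gamma_k-\gamma)\le\sum_kG_k$. Summing (10) over $k$ proves the theorem. $\blacksquare$

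## V. Large Systems

For arbitrary codes, the SINR of a user need not concentrate. We therefore describe the SINRs by a random matrix, and count dimensions for each realization. Let $P_e(\zeta)$ be the BER when the noise covariance in (1) is multiplied by $\zeta$. It is nondecreasing in $\zeta$.

**Proposition 1.** Let $K/N\to\beta$ and $\varepsilon\to0$. There is a sequence $\zeta\to1$, which can be taken either $\le1$ or $\ge1$, and there are random weights $\hat d_k\ge0$ with the following property. Put
$$T=\Big(\sigma^2I+\sum_k(\kappa+\hat d_k)R_k\Big)^{-1},\qquad t_k=\operatorname{tr}R_kT .$$
Then, for every bounded Lipschitz function $\varphi$,
$$P_e(\zeta)=\frac1K\sum_kEf(t_k)+o(1),\qquad \frac1K\sum_kE\big[(\hat d_k-m(t_k))\varphi(t_k)\big]\to0.\tag{21}$$

Subsections A–C contain the proof. It borrows the device of revealing a few symbols [20] and the cavity method [21].

### A. Decorrelation

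Include each user independently, with probability $\sqrt\varepsilon$, in a set $\mathcal S$. Absorb $\zeta$ into the $V_k$, so that (1) holds and (2) changes only by a factor tending to one. Let $u_{\mathcal S}$ and $\Sigma_{\mathcal S}$ be the mean and covariance of $w$ given $(y,A,\mathcal S,b_{\mathcal S})$.

We use two identities for an observation $\sqrt s\,X+w$. The derivative of the mutual information in $s$ is half the MMSE of $X$ [22]. The derivative of this MMSE is $-E\|\operatorname{Cov}(X|\text{observation})\|_F^2$ [23].

Apply them with $X=Ab$ and $s=1/\zeta$, on an interval of length $\varepsilon^{1/4}$ on either side of $1$. The information $I(b_{\mathcal S};y|A,\mathcal S)$ is at most $\sqrt\varepsilon K\log2$, and its derivative is $\frac\zeta2E|u_{\mathcal S}-u|^2$. The MMSE given $b_{\mathcal S}$ is $O(N)$. Thus some $\zeta$ in the interval satisfies
$$E|u_{\mathcal S}-u|^2=O(\varepsilon^{1/4}K),\qquad E\|\Sigma_{\mathcal S}\|_F^2=O(\varepsilon^{-1/4}K).\tag{22}$$
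Fix this $\zeta$.

Let $b^1=b$, and let $b^2,b^3$ be further independent samples from the posterior given $(y,A)$. We call these three exchangeable vectors replicas. Put $w^i=y-Ab^i$ and $b^{ij}=b^i-b^j$. Each $w^i$ is standard Gaussian. Let $\mathcal F$ be generated by $y,A,\mathcal S$ and $b^1_{\mathcal S},b^2_{\mathcal S},b^3_{\mathcal S}$.

**Lemma 3.** Let $H$ be an $\mathcal F$-measurable matrix with $\|H\|\le1$. Let the vector $h$ be determined by $\mathcal F$ and the replicas other than $i$, with $E|h|^2=O(K)$. Then
$$\sum_kE|h^TV_kH(w^i-u)|=o(K).$$

*Proof.* Split $w^i-u$ into $u^i_{\mathcal S}-u$ and $\tilde w=w^i-u^i_{\mathcal S}$, where $u^i_{\mathcal S}=E[w^i|\mathcal F]$. The first part contributes at most $\|W\|\,E[|h||u^i_{\mathcal S}-u|]=o(K)$.

For the second part, put $\Pi=\sum_kV_khh^TV_k/(h^TV_kh)$, omitting terms with zero denominator. Then
$$\sum_k|h^TV_kH\tilde w|\le(h^TWh)^{1/2}(\tilde w^TH^T\Pi H\tilde w)^{1/2}.$$
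Since $\Pi\preceq W$ and $\operatorname{tr}\Pi\le\sum_k\|V_k\|$, we have $\|\Pi\|_F^2=O(\varepsilon K)$. Conditioning on $\mathcal F$ and the other replicas, (22) gives $E[\tilde w^TH^T\Pi H\tilde w]=O(\varepsilon^{3/8}K)$. $\blacksquare$

Two applications of Lemma 3 give, for $i\ne j$,
$$\sum_kE\big|w^{iT}V_kHw^j-u^TV_kHu\big|=o(K).\tag{23}$$
For uniformly bounded functions $e_k$ of the replicas, write $\hat e_k=e_k1\{k\in\mathcal S\}/\sqrt\varepsilon$. Averaging over $\mathcal S$ shows that, for $h=u$ or $h=w^i$,
$$E\Big|\sum_k(\hat e_k-e_k)V_kh\Big|^2=O\Big(\varepsilon^{-1/2}\sum_k\operatorname{tr}V_k^2\Big)=o(K).\tag{24}$$

### B. The Equivalent SINR

Define
$$d_k=\tfrac12(b_k^{12})^2,\qquad B=\sum_kd_kV_k,\qquad \hat B=\sum_k\hat d_kV_k,\qquad U=(I+\hat B)^{-1}.$$
The quantity $\operatorname{tr}V_kU$ equals $t_k$ up to a factor between $\zeta$ and $1/\zeta$. We may therefore use it as $t_k$ in proving (21). Put $q_k=w^{1T}V_kw^2$.

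**Lemma 4.** $\sum_kE|u^TV_ku-t_k|=o(K)$.

*Proof.* Let $c_k=\tanh(q_k-t_k)$ and $X=\sum_kc_kV_k$. The matrix $XU$ has bounded norm and is unchanged when replicas 1 and 2 are exchanged.

The joint density of $(y,b^1,b^2)$ has logarithmic gradient $-(w^1+w^2-u)$ in $y$. Integration by parts gives
$$E\operatorname{tr}XU=E\big[(w^1+w^2-u)^TXUw^1\big]+o(K).$$
The error comes from differentiating the $c_k$. It is at most $\sum_kE[|V_k(w^1+w^2)||V_kUw^1|]$, which is $O(\sqrt\varepsilon K)$ by (2).

The expression in brackets equals
$$w^{2T}XUw^1+(w^1-u)^TXUw^2-u^TXU(w^1-w^2)-\sum_lb_l^{12}w^{1T}XUa_l .$$
By (23), the first term has mean $Eu^TXUu+o(K)$. By Lemma 3, the second has mean $o(K)$. The third has mean zero by symmetry.

In the fourth term, integrate by parts in $a_l$, holding $w^1$ and the symbols fixed. The posterior weight of $b^2$ has logarithmic gradient $-b_l^{12}w^2$ plus the posterior mean of $b_l^{13}w^3$. Also $\nabla_{a_l}q_k=b_l^{12}V_kw^1$. Hence the fourth term, with its sign, has mean
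$$E\big[2w^{1T}XUBw^2-w^{1T}XUB'w^3\big]+o(K),\qquad B'=\sum_lb_l^{12}b_l^{13}V_l .$$
Here the derivatives of the $c_k$ contribute at most $2\sum_kE|w^{1T}V_kUBV_kw^1|=O(\varepsilon K)$.

In the first product, replace $B$ by $\hat B$ using (24), and apply (23) with $H=U\hat B$. This gives $2Eu^TXU\hat Bu+o(K)$.

In the second product, replace $w^3$ by $u$ using Lemma 3. Next replace $B'$ by its sampled version $\hat B'$ using (24). Then replace $w^1$ by $u$, using Lemma 3 with $h=U\hat B'u$. Averaging over the exchange of replicas 1 and 2 turns $\hat B'$ into $\hat B$. This gives $Eu^TXU\hat Bu+o(K)$.

Altogether,
$$E\operatorname{tr}XU=Eu^TXU(I+\hat B)u+o(K)=Eu^TXu+o(K).$$
By (23), this says that $\sum_kE[(q_k-t_k)\tanh(q_k-t_k)]=o(K)$. Hence $\sum_kE|q_k-t_k|=o(K)$, and (23) completes the proof. $\blacksquare$

### C. Removal of One User

Choose $k$ uniformly at random, and include this choice in all expectations. Write $V=V_k$ and $a=b_k^1a_k$. Use $x$, $v$ and $\langle\cdot\rangle$ as in Section IV, and put $\Gamma^\circ=v^TVv$. Let $w,w'$ be two independent samples from $\langle\cdot\rangle$. They are independent of $a$.

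Given $(y,A)$ and $b_k^1=j$, these samples have the law of two replicas conditioned on $b_k=j$. Let $\pi_j$ be the posterior probability of $j$, and let $X_j$ be the corresponding conditional mean of $\min(1,|w^TVw'-u^TVu|)$. By (23),
$$E\sum_j\pi_jX_j\le\Big(2E\sum_j\pi_j^2X_j\Big)^{1/2}\le\big(2E|q_k-u^TVu|\big)^{1/2}\to0 .$$
The second moments are bounded, so $w^TVw'-u^TVu\to0$ in $L^1$. Average over one or both samples and use Lemma 4. It follows that $w^TVw'$, $w^TVv$ and $t_k$ all differ from $\Gamma^\circ$ by $o(1)$ in $L^1$.

Reversing the symbol of user $k$ multiplies the posterior weight by $L=\exp(-2a^Tw-2|a|^2)$. Let $L_0=\exp(-2a^Tv-2\Gamma^\circ)$. We claim that, for uniformly bounded $\Phi$ not depending on $a$,
$$\langle\Phi L\rangle-\langle\Phi\rangle L_0\to0\quad\text{in probability.}\tag{25}$$

To see this, put $c=1+2/\sigma^2$, $\iota=1\{w^TVw\le c\}$ and $\tilde L=\iota\exp(-2a^Tw-2w^TVw)$. Both $|a|^2$ and $w^TVw$ differ from $\operatorname{tr}V$ by $o(1)$ in $L^2$. Hence $\iota\to1$ and $L-\tilde L\to0$ in probability. The latter convergence also holds in $L^1$, because $EL=1$, $E\tilde L\to1$ and $E\tilde L^2\le e^{4c}$. Gaussian integration gives
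$$E_a\langle\Phi(\tilde L-\iota L_0)\rangle^2=\Big\langle\Phi\Phi'\iota\iota'\big(e^{4w^TVw'}-e^{4w^TVv}-e^{4w'^TVv}+e^{4\Gamma^\circ}\big)\Big\rangle .$$
The event $\Gamma^\circ\le c$ has probability tending to one. On it, the integrand is bounded and tends to zero in probability. This proves (25).

Given $v$, the variable $L_0$ has the law of the likelihood ratio of a scalar binary Gaussian channel with signal-to-noise ratio $\Gamma^\circ$. Thus
$$P_e(\zeta)=\tfrac12E\min(1,\langle L\rangle)=Ef(\Gamma^\circ)+o(1),$$
which is the first part of (21).

For the second part, define $t_k'$ by deleting the $k$th term of $\hat B$. The resolvent identity gives $|t_k-t_k'|=O(\|V_k\|/\sqrt\varepsilon)$. Also $E\hat d_k\le2$ for each $k$, and $(d_k,t_k')$ is independent of the event $k\in\mathcal S$. With $\Phi=\varphi(t_k')$, the quantity to be estimated therefore equals, up to $o(1)$,
$$E\big[(d_k-m(\Gamma^\circ))\Phi\big]=E\,\frac{2\langle\Phi L\rangle-m(\Gamma^\circ)\langle\Phi(1+L)\rangle}{1+\langle L\rangle}.$$
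This tends to zero by (25), because $E_a[2L_0/(1+L_0)]=m(\Gamma^\circ)$. Proposition 1 is proved. $\blacksquare$

### D. Proof of Theorem 2

*Part (a).* Take $\zeta\le1$ and put $\Theta=\sum_k(\kappa+\hat d_k)R_k$. In an eigenbasis of $\Theta$, the diagonal of $R_k$ is a probability vector supported on the positive eigenvalues. The function $t/(1-\sigma^2t)$ is convex. Jensen's inequality gives $t_k/(1-\sigma^2t_k)\le\operatorname{tr}R_k\Theta^+$, where $\Theta^+$ is the pseudoinverse. Hence every realization satisfies
$$\sum_k\frac{(\kappa+\hat d_k)t_k}{1-\sigma^2t_k}\le\operatorname{tr}\Theta\Theta^+\le N.\tag{26}$$

Since $P^*$ is convex and nonincreasing in $1/\beta$, there is $\lambda\ge0$ with $f(t)+\lambda n(t)\ge P^*(\beta)+\lambda/\beta$ for all $t$. Let $\varphi(t)=\min\{M,t/(1-\sigma^2t)\}$. Because $\kappa>0$, a large constant $M$ gives
$$f(t)+\lambda(\kappa+m(t))\varphi(t)\ge P^*(\beta)+\lambda/\beta,\qquad 0\le t\le\sigma^{-2}.$$
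Evaluate this at $t_k$, average, and apply (21) and (26).

*Part (b).* By (3),
$$T^{-1}-\gamma^{-1}I=\sum_k(\hat d_k-m(\gamma))R_k+(\kappa+m(\gamma))(R-\beta I).$$
The trace norm of $R-\beta I$ is $o(K)$. Multiply by $\gamma I-T$, take the expected trace, and use (21). With $g(t)=(t-\gamma)^2/(\gamma t)$, the result is
$$E\operatorname{tr}g(T)=\sum_kE\big[(m(t_k)-m(\gamma))(\gamma-t_k)\big]+o(K).$$

Choose $t_0<\gamma$ with $g(t_0)>\beta\gamma$. Replacing $g$ by its tangent to the left of $t_0$ gives a convex function $\tilde g\le g$ that is bounded on $[0,\sigma^{-2}]$. By Jensen's inequality,
$$\beta\operatorname{tr}g(T)\ge\operatorname{tr}R\tilde g(T)-o(K)\ge\sum_k\tilde g(t_k)-o(K).$$
So the continuous function $\tilde g(t)-\beta(m(t)-m(\gamma))(\gamma-t)$ has mean at most $o(1)$ over the $t_k$. It is positive for $t\le t_0$. For $t\ge t_0$ it equals
$$(\gamma-t)\big(1/t-\sigma^2-\beta\kappa-\beta m(t)\big),$$
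which is positive for $t\ne\gamma$ by uniqueness. Hence $t_k\to\gamma$ in probability for a uniformly chosen $k$. Thus $P_e(\zeta)\to f(\gamma)$ for both choices of $\zeta$, and so $P_e\to f(\gamma)$.

For random binary codes, the diagonal entries of $R_k$ equal $1/N$. The other entries have mean zero and variance $1/(N^2P)$. Therefore $E\operatorname{tr}R_k^2\le1/N+1/P$ and $E\|R-(K/N)I\|_F^2\le K/P$, which gives both conditions.

*Part (c).* Divide the window into slots of $P$ chips. A unit impulse at the start of a slot is a code whose $R_k$ is $1/P$ times the projection onto that slot. Different slots then form independent systems, and $\varepsilon=1/P$.

Let $(\pi_i,t_i)$ be feasible in (4). Allocate $\lfloor\pi_i\beta n(t_i)N/P\rfloor$ slots to type $i$, each holding $\lfloor P/n(t_i)\rfloor$ users. These slots fit in the window and provide $K+o(K)$ places. Vacate $o(N/P)$ of them, so that at most $K$ places remain and one slot is free for the $o(K)$ remaining users.

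By part (b), the BER in a slot of type $i$ tends to $f(t_i)$. Hence $P_e\to\sum_i\pi_if(t_i)$, and a diagonal choice attains the infimum. $\blacksquare$

## VI. Comparison with Random Spreading

We now prove Corollary 1. By (7), $t^2|m'(t)|<3/4$ and $tm(t)<4/5$ for all $t>0$. The first bound shows that $1/t-\beta m(t)$ is strictly decreasing for $\beta\le1$, so (3) has one solution.

*(i)* The second bound and (3) give $\gamma(\sigma^2+\kappa)\ge1/5$. Theorems 1 and 2(b) now apply.

*(ii)* Let
$$\lambda=\frac{\mu(\gamma)}{n'(\gamma)}=\frac{\beta\gamma\mu(\gamma)(1-\sigma^2\gamma)}{1-\beta\gamma^2|m'(\gamma)|}.$$
By (7),
$$4\pi\gamma\mu(\gamma)+\gamma^2|m'(\gamma)|\le\sqrt{2\pi\gamma}\,(1+\gamma/4)e^{-\gamma/2}<2 .$$
The maximum of the middle expression is $1.994\ldots$, attained at $\gamma=(\sqrt{17}-1)/2$. Hence $0<\lambda\le1/(4\pi)$ when $\beta\le1/2$.

The function
$$\Psi(t)=(1-\sigma^2t)\big[f(t)-f(\gamma)+\lambda(n(t)-1/\beta)\big]$$
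satisfies $\Psi(\gamma)=\Psi'(\gamma)=0$. By (6),
$$\Psi''(t)=\int e^{-\alpha t}\Big[\frac{(1-\sigma^2t)\alpha+2\sigma^2}{4\pi}+\lambda\nu\alpha(\alpha t-2)\Big]d\tau .$$
If $\alpha t\ge2$, both terms in the bracket are nonnegative. Otherwise, the first is at least $\alpha/(4\pi)$ and the second is at least $-\lambda\alpha$. Thus $\Psi$ is convex and nonnegative on $(0,\sigma^{-2})$, and no mixture in (4) beats $f(\gamma)$.

*(iii)* The derivative $n'(t)$ has the sign of $\kappa-H(t)$, where
$$H(t)=t(1-\sigma^2t)|m'(t)|-m(t).$$
The function $\sqrt t\,e^{t/2}m(t)=\int e^{-s^2/2}\nu(s/\sqrt t)\,ds$ is increasing, so $t|m'|\le(1+t)m/2$. For $\sigma^2\ge3-2\sqrt2$, we have $(1+t)(1-\sigma^2t)\le2$. Hence $H\le0<\kappa$.

*(iv)* Since $tm(t)\to0$ as $t\to\infty$, the function $n$ is not monotone when $\kappa=0$ and $\sigma$ is small. For such $\sigma$, the analytic function $H$ has a positive maximum at an interior point $t_0$, because it is negative at both endpoints.

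Set $\kappa=H(t_0)$. Then $n$ is strictly increasing, but $n'(t_0)=0$. So $f\circ n^{-1}$ has infinite slope at an interior point and cannot be convex. It therefore exceeds its convex envelope at some load. $\blacksquare$

A rough numerical evaluation, not used in any proof, indicates the size of the gain. Take $\kappa=0.11$, $\beta=1.5$ and negligible thermal noise. Random spreading gives $\gamma\approx1.75$ and a BER of about $0.09$. Serving about 85% of the users at SINR $5$, and the rest at SINR $0.25$, uses the same bandwidth and gives a BER of about $0.06$.

## VII. Conclusions

We have bounded the gain available from spreading code design for equal-energy users on real Gaussian multipath channels with Gaussian estimation errors. The main findings are as follows.

- When $\gamma\ge C_0\log(2/\delta)$, the prediction of Li and Poor is a lower bound on the BER of every finite system, whatever the codes and the detector.
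- Among codes whose received energies concentrate, random binary spreading is asymptotically optimal at all loads up to $1/2$.
- In the same class, the asymptotic optimum is the convex envelope of the prediction, provided that (3) has one solution at every load, $P\to\infty$ and $P/N\to0$. Unequally loaded slots attain it, and they can strictly outperform random spreading.

The constant $C_0$ has not been evaluated. Outside the range of Theorem 1, we have not ruled out a gain from codes with fluctuating received energy. When (3) has several solutions at some load, the bound of Theorem 2(a) holds but may not be tight.
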